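# Telling Rare Causes from Rare Effects: The Reach of Sample Reweighting in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample reweighting can expose a dependence confined to an event of probability $\varepsilon$ with about $1/\varepsilon$ observations instead of $1/\varepsilon^2$. We ask when this gain carries over to the causal graph, and answer the question for discrete models with one reference variable. Between the two sample sizes, the data determine the graph exactly up to a new equivalence relation. We characterize this relation graphically. Unlike Markov equivalence, it does not preserve the skeleton. A dichotomy follows: for almost all parameters, a graph with rare edges has a Markov equivalence class that is learned either at rate $1/\varepsilon$ or at rate $1/\varepsilon^2$, and a polynomial-time criterion tells which. One algorithm attains both rates, and we find the exact optimal power at the slower one. Finally, we determine which rare edges can be certified at the faster rate by tests whose validity does not rest on faithfulness.

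## 1. Introduction

Some causal mechanisms act only in unusual circumstances. Li et al. (2025) call the resulting patterns *rare dependence*, and amplify them by weighting each observation with a function $\beta(C)$ of a reference variable $C$. Their RD-PC algorithm uses reweighted tests to estimate the Markov equivalence class of the causal graph.

The potential gain is quadratic. Suppose that $X$ and $Y$ interact only when $C$ falls in a region of probability $\varepsilon$. A test that ignores $C$ sees a dependence of size $\varepsilon$ and needs about $1/\varepsilon^2$ observations. A test that concentrates on the region needs about $1/\varepsilon$. Detecting the dependence, however, need not reveal its source.

**Example 1.1.** *Let $X,Y,C\in\{0,1\}$.*

- *Rare effect: $X$ and $Y$ are independent fair bits, and $\mathbb P(C=1\mid X,Y)=\varepsilon(1+4XY)/2$. The graph is $X\to C\leftarrow Y$.*
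- *Rare cause: $\mathbb P(C=1)=\varepsilon$. Given $C=0$, the pair $(X,Y)$ is uniform. Given $C=1$, it equals $(1,1)$ with probability $5/8$ and each other value with probability $1/8$. The graph is complete.*

The two laws agree on $\{C=1\}$, and their $\chi^2$-divergence is $3\varepsilon^2/(4-4\varepsilon)$. Take $\varepsilon=10^{-4}$ and $10^7$ observations. About a thousand of them are rare, and these display an odds ratio near $5$. Yet by Pinsker's inequality, no procedure names the right graph with probability $0.6$ in both models.

Other graphs do not suffer from this problem, which raises our question: **for which causal graphs does the quadratic gain of reweighting survive?** Our contributions are the following.

- We characterize when two causal graphs generate the same limiting reweighted distributions (Theorem 3.4).
- We find, in polynomial time, all adjacencies and directions that these distributions determine (Theorem 3.7).
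- We prove the dichotomy between the rates $1/\varepsilon$ and $1/\varepsilon^2$, with lower bounds against all procedures (Theorem 3.10), and compute the optimal power at the slow rate (Theorem 3.11).
- We prove a second dichotomy for tests that remain valid without faithfulness (Theorem 4.1).

## 2. Background

**Notations.** The set $V$ consists of $p$ variables, each taking between $2$ and $q$ values. There are no latent confounders, and we observe $n$ i.i.d. samples. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{An}$ for parents, children and ancestors, with $v\in\mathrm{An}(v)$. A *v-structure* is a triple $u\to t\leftarrow v$ whose *ends* $u,v$ are nonadjacent. The *pattern* of a graph is its skeleton together with its v-structures. For a law $R$, define

$$\Delta_R(u,v\mid Z)=\max_x\big|R(x_u,x_v,x_Z)R(x_Z)-R(x_u,x_Z)R(x_v,x_Z)\big|.$$

It vanishes exactly when $u\perp\!\!\!\perp v\mid Z$ under $R$.

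Besides directed acyclic graphs (DAGs), we use chain graphs of one special form. A connected undirected graph on a set $W$ comes first, and each further vertex receives arrows from earlier vertices. A positive law is *Markov* to such a graph if it is a product of functions on the cliques of $W$ and conditional probabilities $R(x_v\mid x_{\mathrm{pa}(v)})$ for $v\notin W$.

**Theorem 2.1** (Verma & Pearl, 1990; Frydenberg, 1990). *Two DAGs, or two chain graphs of this form, that have the same pattern have the same positive Markov laws.*

**Theorem 2.2** (Meek, 1995). *For almost every choice of conditional probability tables, the law generated by a DAG is faithful: its conditional independences are exactly the d-separations.*

## 3. Method

We set up a model of rare edges (§ 3.1) and identify what its reweighted distribution determines (§ 3.2). We then give an algorithm (§ 3.3), establish its rates and their optimality (§ 3.4), and study the slow rate in detail (§ 3.5).

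### 3.1. Rare Edges and the Reweighted Distribution

Fix a reference variable $C\in V$. Split its values into nonempty sets of *bulk* values $\mathcal C_0$ and *rare* values $\mathcal C_1$.

**Definition 3.1** (Gated DAG). A *gated DAG* $\mathcal G=(B,G)$ is a pair of DAGs $B\subseteq G$ on $V$ such that every edge of $G\setminus B$ points into $C$ or into a child of $C$ in $G$. Edges of $B$ are *bulk edges*, and the others are *rare edges*. If $|\mathcal C_0|=1$, we require that no bulk edge touch $C$.

Parents, children and ancestors refer to $G$ unless marked otherwise, and $A=\mathrm{pa}(C)$. A parameter $\theta\in\Theta(\mathcal G)$ consists of the following strictly positive objects:

- a table $K_v(x_v\mid x_{\mathrm{pa}_B(v)})$ for each $v\in V$, in which $C$ takes only bulk values;
- a table $K^*_v(x_v\mid x_{\mathrm{pa}(v)})$ for each $v\in\mathrm{ch}(C)$, in which $C$ takes only rare values;
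- a function $w(c\mid x_A)$ for $c\in\mathcal C_1$.

The variable $C$ takes the rare value $c$ with probability $\varepsilon w(c\mid x_A)$ and is otherwise drawn from $K_C$. A child of $C$ uses $K_v^*$ when $C$ is rare. In all other cases $v$ uses $K_v$. With $\omega(x)=\sum_{c\in\mathcal C_1}w(c\mid x_A)$, the resulting law for small $\varepsilon$ is

$$P_{\theta,\varepsilon}(x)=\begin{cases}(1-\varepsilon\omega(x))\,P_0(x),&x_C\in\mathcal C_0,\\ \varepsilon P_1(x),&x_C\in\mathcal C_1,\end{cases}\tag{1}$$

where

$$P_0=\prod_{v\in V}K_v,\qquad P_1=w\prod_{v\in\mathrm{ch}(C)}K_v^*\prod_{v\notin\mathrm{ch}(C)\cup\{C\}}K_v .$$

Each of $P_0$ and $P_1$ is zero outside its own region. Give weight $\beta=1$ to bulk values and $\beta=1/\varepsilon$ to rare ones. As $\varepsilon\to0$, the reweighted distribution tends to the normalization of $Q_\theta=P_0+P_1$. Independence and Markov statements about $Q_\theta$ refer to that normalization.

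**Definition 3.2** (Equivalence). We write $\mathcal G\approx\mathcal G'$ if $\{Q_\theta:\theta\in\Theta(\mathcal G)\}=\{Q_{\theta'}:\theta'\in\Theta(\mathcal G')\}$.

**Proposition 3.3.** *If $\mathcal G\approx\mathcal G'$, then $Q_\theta=Q_{\theta'}$ defines a diffeomorphism $\theta\mapsto\theta'$. The matched laws agree on the rare region, and $\chi^2(P_{\theta',\varepsilon}\|P_{\theta,\varepsilon})=O(\varepsilon^2)$.*

Hence even unlimited extra samples from the rare region cannot separate the matched laws. Their whole difference lies in the bulk, which reweighting suppresses.

### 3.2. Graphical Characterization

Call two vertices *married* if they have a common child in $\mathrm{An}(C)$. The *selection graph* $M=M(G)$ is obtained from $G$ by joining all married pairs and then making every edge inside $\mathrm{An}(C)$ undirected. Since $C$ has no child in $\mathrm{An}(C)$, it has the same neighbours in $M$ as in $G$.

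**Theorem 3.4** (Equivalence criterion). *$(B,G)\approx(B',G')$ if and only if $B$ and $B'$ have the same pattern, and $M(G)$ and $M(G')$ have the same pattern.*

In Example 1.1, both bulk graphs are empty and both selection graphs are complete.

The two patterns can be read from data. Call a triple $(u,v\mid Z)$ *anchored* if $C\in\{u,v\}\cup Z$. Positive weights $\beta(C)$ do not affect whether an anchored independence holds, since they preserve factorizations of the form $f(x_u,x_Z)g(x_v,x_Z)$.

Say that a graph *excludes* $(u,v\mid Z)$ if $u$ and $v$ are adjacent, or if they have a common neighbour $t$ satisfying one of the following:

- $u\to t\leftarrow v$ is a v-structure and $t\in Z$;
- $(u,t,v)$ is not a v-structure and $t\notin Z$.

**Lemma 3.5.** *Let $d\ge1$ bound the degrees of $M$. Part (a) holds for every $\theta$, and parts (b) and (c) hold for almost every $\theta$.*

*(a) A pair that is nonadjacent in $B$ is independent under $P_0$ given some $Z$ with $|Z|\le d$. A pair that is nonadjacent in $M$ satisfies an anchored independence under $Q_\theta$ with $|Z|\le d+1$.*

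*(b) $P_0$ is faithful to $B$, and every anchored triple excluded by $M$ is dependent under $Q_\theta$.*

*(c) If $u\to v$ is a rare edge and $C\notin\{u,v\}\cup Z$, then $\liminf_{\varepsilon\to0}\Delta_{P_{\theta,\varepsilon}}(u,v\mid Z)/\varepsilon>0$.*

We call $\theta$ *generic* if (b) and (c) hold. The proofs for §§ 3.1–3.2 are in Appendix A.

### 3.3. Discovery Procedure and Whole Algorithm

A pair $\{u,v\}\subseteq V\setminus\{C\}$ is a *candidate* if it is adjacent in $M$ but not in $B$. A candidate is either a rare edge or an artifact of reweighting. It is *ambiguous* if it is an edge in some, but not all, gated DAGs equivalent to $\mathcal G$.

To classify candidates, we peel vertices from both patterns at once. Call a vertex *terminal* in a pattern if it is not an end of any v-structure, and every two nonadjacent neighbours of it form a v-structure at it. We write $H[W]$ for the pattern of $H$ restricted to $W$.

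**Definition 3.6** (Removable vertex). A vertex $v\in W$ is *removable from $W$* if:

1. it is terminal in $B[W]$;
2. when $C\in W$, it is terminal in $M[W]$;
3. when $C\in W$ and $v$ is neither $C$ nor adjacent to $C$ in $M$, it has the same neighbours in $B[W]$ and $M[W]$.

For $F\subseteq V$, start from $W=V$ and delete removable vertices outside $F$, one at a time, for as long as possible. Call the remaining set $\mathrm{Core}(F)$.

**Theorem 3.7** (Completeness of peeling). *The set $\mathrm{Core}(F)$ does not depend on the order of deletion. Among the gated DAGs equivalent to $\mathcal G$:*

*(a) A pair that is not a candidate is an edge in all of them if it is adjacent in $M$, and in none otherwise.*

*(b) A candidate $\{u,v\}$ is an edge in all of them if and only if $C\in\mathrm{Core}(\{u,v\})$. It is an edge in none if and only if $u,v\in\mathrm{Core}(\{C\})$.*

*(c) An edge present in all of them is directed $u\to v$ in all of them if and only if $u\in\mathrm{Core}(\{v\})$.*

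**Corollary 3.8.** *(a) If $(B,G)\approx(B',G')$ and $G,G'$ have the same skeleton, then $G$ and $G'$ are Markov equivalent. (b) Both vertices of an ambiguous pair are adjacent to $C$. (c) If every rare edge points out of $C$, no pair is ambiguous.*

The proofs are in Appendix B. The resulting procedure runs in polynomial time for fixed $d$.

---

**Algorithm 1** Two-Pattern Peeling

1. **Input:** the sample, $C$, $\mathcal C_1$, a degree bound $d$, and thresholds $\tau,\tau'$.
2. Let $\hat P$, $\hat P_0$, $\hat P_1$ be the empirical laws of all, the bulk, and the rare observations. Set $\hat Q=(\hat P_0+\hat P_1)/2$.
3. **Stage 1: Bulk pattern.** Declare $u,v$ nonadjacent if $\Delta_{\hat P_0}(u,v\mid Z)\le\tau$ for some $|Z|\le d+1$, and store one such $Z$. Then mark $u\to t\leftarrow v$ for each common neighbour $t\notin Z$.
4. **Stage 2: Selection pattern.** Repeat Stage 1 with $\hat Q$, using anchored triples only.
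5. **Stage 3: Peeling.** Classify pairs and orient edges by Theorem 3.7.
6. **Stage 4: Slow tests.** Keep an ambiguous pair if and only if $\Delta_{\hat P}(u,v\mid Z)>\tau'$ for all $Z\not\ni C$ with $|Z|\le d$.

---

### 3.4. Sample Complexity

Let $\rho=P_{\theta,\varepsilon}(C\in\mathcal C_1)$, which is proportional to $\varepsilon$. Let $\bar Q$ be the equal mixture of $P_0$ and the normalized $P_1$.

**Proposition 3.9** (Finite-sample bound). *Let $\gamma,\delta\in(0,1)$. Among triples with $|Z|\le d+1$, suppose that $\Delta_{P_0}\ge\gamma$ on those excluded by $B$, and $\Delta_{\bar Q}\ge\gamma$ on the anchored ones excluded by $M$. There is an absolute constant $L$ such that, if $\rho\le\gamma/16$ and*

$$n\ge L\,\frac{d\log(pq)+\log(1/\delta)}{\gamma^2\rho},$$

*then Stages 1–3 with $\tau=\gamma/2$ are correct with probability at least $1-\delta$.*

Now fix the variables and let $\varepsilon\to0$, with $n=n(\varepsilon)$. A property of $\mathcal G$ is *learnable* if there are tests whose probability of affirming it:

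- tends to $1$ for almost every $\theta\in\Theta(\mathcal G)$; and
- tends to $0$ for almost every parameter of each gated DAG that lacks the property.

Because null sets are ignored, the lower bounds below do not depend on unfaithful parameters.

**Theorem 3.10** (Dichotomy).

*(a) If $n\varepsilon\to\infty$ and $n\varepsilon^2$ stays bounded, a property of $\mathcal G$ is learnable if and only if every gated DAG equivalent to $\mathcal G$ has it.*

*(b) Suppose that $\mathcal G$ has a rare edge. The Markov equivalence class of $G$ is learnable if and only if*

$$\begin{cases}n\varepsilon\to\infty,&\text{when no pair is ambiguous},\\ n\varepsilon^2\to\infty,&\text{when some pair is ambiguous}.\end{cases}$$

*Algorithm 1 attains both rates with $\tau=N^{-1/4}+(N/n)^{1/2}$ and $\tau'=(N/n)^{1/2}n^{-1/4}$, where $N$ is the number of rare observations. Stage 4 is needed only for the second.*

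### 3.5. Exact Power at the Slow Rate

Let $\mathcal G\approx\mathcal G'$, and let $\theta,\theta'$ be matched parameters, with functions $\omega,\omega'$ as in (1). Write $\mathbb E_0$ for expectation under $P_0$, and define

$$\Pi f=\sum_{v\in V}\Big(\mathbb E_0[f\mid x_v,x_{\mathrm{pa}_B(v)}]-\mathbb E_0[f\mid x_{\mathrm{pa}_B(v)}]\Big),\qquad \kappa=\big\|(I-\Pi)(\omega-\omega')\big\|_{L^2(P_0)} .\tag{2}$$

The two models remove different observations from the bulk to form the rare region. The constant $\kappa$ measures the part of this difference that cannot be absorbed by adjusting the bulk tables.

**Theorem 3.11** (Optimal power). *Let $\kappa>0$, $\alpha\in(0,1)$ and $n\varepsilon^2\to\lambda\in(0,\infty)$. Consider tests whose rejection probability under $P_{\theta_\varepsilon,\varepsilon}$ is at most $\alpha+o(1)$ whenever $\theta_\varepsilon\to\theta$ in $\Theta(\mathcal G)$. Their largest limiting power against $P_{\theta',\varepsilon}$ is*

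$$\Phi\big(\kappa\sqrt\lambda-\Phi^{-1}(1-\alpha)\big),$$

*where $\Phi$ is the standard normal distribution function. It is attained by a test that depends only on $\mathcal G$, $\mathcal G'$ and $\alpha$. Moreover, $\kappa>0$ whenever $\theta,\theta'$ are generic and $G,G'$ have different skeletons.*

In Example 1.1, $\kappa$ is the norm of the non-additive part of $(1+4xy)/2$, which is $1/2$. The proofs for §§ 3.4–3.5 are in Appendix C.

## 4. Application to Certifying an Edge

Theorem 3.10 gives guarantees at each fixed generic parameter. A $p$-value for an edge must meet a stricter standard, since it has to be valid whenever the edge is absent. The relevant null hypothesis is

$$\mathcal H_0:\quad u\perp\!\!\!\perp v\mid Z\ \text{ for some }Z\subseteq V\setminus\{u,v\},$$

with no other restriction on the law.

**Theorem 4.1.** *Let $u\to v$ be a rare edge of $\mathcal G$, let $\theta$ be generic, and let $\alpha\in(0,1)$. Set $a=2$ if $C\notin\{u,v\}$ and some set omitting $C$ d-separates $u$ and $v$ in $B$. Set $a=1$ otherwise. Level-$\alpha$ tests of $\mathcal H_0$ with power tending to $1$ against $P_{\theta,\varepsilon}$ exist if and only if $n\varepsilon^a\to\infty$.*

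Reweighting by an endpoint of the edge therefore always delivers the fast rate. Reweighting by a third variable delivers it exactly when the bulk already refutes every separating set that omits that variable. The proof is in Appendix C.4.

## 5. Examples

The table applies Theorems 3.7, 3.10 and 4.1 to small graphs.

| Rare edges | Bulk edges | Pair $\{X,Y\}$ | Learning the class | Certifying $X\to Y$ |
|---|---|---|---|---|
| $X\to Y$ | $X\leftarrow C\to Y$ | edge | $1/\varepsilon$ | $1/\varepsilon$ |
| $X\to Y\leftarrow C$ | none | edge | $1/\varepsilon$ | $1/\varepsilon^2$ |
| $X\leftarrow C\to Y$, $X\to Y$ | none | ambiguous | $1/\varepsilon^2$ | $1/\varepsilon^2$ |
| $X\leftarrow C\to Y$, $X\to Y$ | $U\to Y$ | edge | $1/\varepsilon$ | $1/\varepsilon^2$ |
| $X\to C\leftarrow Y$ | $U_1\to X$, $U_2\to Y$ | ambiguous | $1/\varepsilon^2$ | no such edge |
| $X\to C\leftarrow Y$ | $U_1\to X\leftarrow U_2$, $U_3\to Y\leftarrow U_4$ | non-edge | $1/\varepsilon$ | no such edge |

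**Many skeletons.** Suppose that $V$ consists of $C$ and $k$ parents, joined to $C$ by rare edges, and that there are no other edges. Then $B$ is empty and $M$ is complete. Any subset of the $k$ variables can remain parents while the rest become children adjacent to everything. The equivalence class contains $2^k-k$ skeletons, ranging from a star to the complete graph.

**Reversed directions.** Take the rare edges $U_1\to C\leftarrow U_2$, $X\leftarrow C\to Y$ and $X\to Y$. The Markov equivalence class fixes all four arrows at $C$. Exchanging $(U_1,U_2)$ with $(X,Y)$ reverses all four and gives an equivalent gated DAG.

## 6. Discussion

Li et al. (2025, Proposition 4.2) observe that reweighting by a common effect can imitate a rare edge. Their Rule 2 aims to separate the two cases by shuffling $C$, and their soundness theorem gives no sample size. Example 1.1 shows that no rule can separate the cases in general when $n=o(\varepsilon^{-2})$. In their causal discovery simulations all rare edges point out of $C$. By Corollary 3.8(c), graphs of that kind fall on the fast side of the dichotomy.

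The three-variable phenomenon has precedents. Epidemiologists use the fact that, for a rare disease, independence in the population nearly coincides with independence among controls (Piegorsch et al., 1994; Chatterjee & Carroll, 2005). Guo & Richardson (2020) and Evans (2020) study the difficulty of choosing between models near their intersection, where effects are weak. Here the effects keep their strength, and entire models merge as $\varepsilon\to0$. To our knowledge, the general classification of these mergers and the resulting rates are new.

Equivalence has also been characterized for interventions (Hauser & Bühlmann, 2012), context-specific independence (Pensar et al., 2015), and interventions under selection (Dai et al., 2025). Günther et al. (2024) study discovery with endogenous contexts. The preprint arXiv:2612.11739 removes endogeneity by weighting when the possible causes of the context are known to precede it. The ambiguity studied here concerns exactly which variables precede $C$.

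Several of our tools are borrowed. The graph $M$ is the ancestral graph for selection on a child of $C$ (Richardson & Spirtes, 2002). Excluded triples follow the adjacency and orientation faithfulness of Ramsey et al. (2006), and Stages 1–2 follow the PC algorithm (Spirtes et al., 2000). Peeling extends the sink elimination of Dor & Tarsi (1992) to a setting in which the skeleton changes. Theorem 3.11 uses the classical efficient-score method (van der Vaart, 1998).

## 7. Conclusion

Two patterns, one from the bulk and one from the reweighted sample, contain everything that can be learned about the graph between $1/\varepsilon$ and $1/\varepsilon^2$ observations. Peeling them shows whether they fix the Markov equivalence class. Our results assume finite state spaces, positive tables, one reference variable and no latent confounders. Continuous variables and interacting rare events remain open.

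## References

- *Causal discovery under endogenous contexts: Predictable ancestor errors and reweighting limits.* arXiv:2612.11739, 2026.
- Chatterjee, N. and Carroll, R. J. Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. *Biometrika*, 2005.
- Dai, H. et al. When selection meets intervention: Additional complexities in causal discovery. *ICLR*, 2025.
- Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA, 1992.
- Evans, R. J. Model selection and local geometry. *Annals of Statistics*, 2020.
- Frydenberg, M. The chain graph Markov property. *Scandinavian Journal of Statistics*, 1990.
- Günther, W. et al. Causal discovery with endogenous context variables. *NeurIPS*, 2024.
- Guo, F. R. and Richardson, T. S. On testing marginal versus conditional independence. *Biometrika*, 2020.
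- Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.
- Li, Y., Xia, Y., Wang, X., Chen, Z., Peng, L., Gong, M., and Zhang, K. Extracting rare dependence patterns via adaptive sample reweighting. *ICML*, 2025.
- Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- Pensar, J., Nyman, H., Koski, T., and Corander, J. Labeled directed acyclic graphs. *Data Mining and Knowledge Discovery*, 2015.
- Piegorsch, W. W., Weinberg, C. R., and Taylor, J. A. Non-hierarchical logistic models and case-only designs for assessing susceptibility in population-based case-control studies. *Statistics in Medicine*, 1994.
- Ramsey, J., Zhang, J., and Spirtes, P. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.
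- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.
- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

**Organization of Appendices.** Appendix A treats the reweighted distribution, Appendix B treats peeling, and Appendix C contains the statistical arguments. We repeatedly use that every edge into $\mathrm{An}(C)\setminus\{C\}$ is a bulk edge, and that married vertices lie in $\mathrm{An}(C)\setminus\{C\}$.

## A. Details about the Reweighted Distribution

**Lemma A.1.** *Let $Q$ be a positive function whose restriction $P_0$ to the bulk has mass one. Then $Q=Q_\theta$ for some $\theta\in\Theta(\mathcal G)$ if and only if $P_0$ is Markov to $B$ and $Q$ is Markov to $M$.*

*Proof.* Suppose that $Q=Q_\theta$. Then $P_0$ is Markov to $B$. The factor of each $v\in\mathrm{An}(C)$ depends only on $\{v\}\cup\mathrm{pa}(v)$, a clique of $M$. The other factors are conditional probabilities, so $Q$ is Markov to $M$.

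Conversely, take a topological order of $G$ that lists $\mathrm{An}(C)$ first. For $v\notin\mathrm{An}(C)$, the conditional law of $v$ given its predecessors is $Q(x_v\mid x_{\mathrm{pa}(v)})$. The predecessors include $C$, so for bulk $x_C$ this equals $P_0(x_v\mid x_{\mathrm{pa}_B(v)})$. These conditional laws therefore have the required form.

Let $W=\mathrm{An}(C)\setminus\{C\}$. The neighbours of $C$ in $W$ form the set $A$, so the marginal on $\mathrm{An}(C)$ factorizes as $Q(x_W,c)=f(x_W)g(c,x_A)$. Hence

$$\frac{Q(x_W,c)}{P_0(x_W)}=\frac{g(c,x_A)}{\sum_{c'\in\mathcal C_0}g(c',x_A)}.$$

For rare $c$, call this ratio $w(c\mid x_A)$. For bulk $c$, it equals $P_0(c\mid x_W)=P_0(c\mid x_{\mathrm{pa}_B(C)})$. Finally, $P_0(x_W)$ factorizes along $B$. ∎

### A.1. Proof of Proposition 3.3

The map $\theta\mapsto Q_\theta$ is polynomial. It has a smooth inverse, given by

$$K_v=P_0(x_v\mid x_{\mathrm{pa}_B(v)}),\qquad K^*_v=Q(x_v\mid x_{\mathrm{pa}(v)}),\qquad w(c\mid x_A)=Q(x_A,c)/P_0(x_A).$$

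So $\theta\mapsto\theta'$ is a diffeomorphism. By (1), the matched laws agree on the rare region, and their $\chi^2$-divergence is $\varepsilon^2\,\mathbb E_0[(\omega-\omega')^2/(1-\varepsilon\omega)]$. ∎

### A.2. Proof of Lemma 3.5

**(a)** For $P_0$, condition on the bulk parents of the later vertex.

For $Q_\theta$, use Lemma A.1 and an order that lists $\mathrm{An}(C)$ first. Let $u,v$ be nonadjacent in $M$. If the later one, say $v$, lies outside $\mathrm{An}(C)$, it is independent of its other predecessors given its parents. Otherwise, name the two so that $v\ne C$. Then $v$ is independent of the rest of $\mathrm{An}(C)$ given its neighbours in $\mathrm{An}(C)$. In both cases, either $u=C$ or weak union lets us add $C$ to the conditioning set.

**(b)** Theorem 2.2 gives faithfulness of $P_0$. Every other required dependence says that some polynomial in $\theta$ is nonzero. It therefore suffices to exhibit one suitable $\theta$ for each excluded anchored triple.

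*Triples with $C\in Z$.* We claim that $u$ and $v$ are d-connected given $Z$ in $G$. Take the edge or two-edge path of $M$ that excludes the triple. Replace each of its edges that is absent from $G$ by the two arrows into a common child in $\mathrm{An}(C)$. In the two-edge case no vertex repeats, since a repetition would make $u,v$ adjacent in $M$.

The inserted colliders are ancestors of $C\in Z$, so they are open. If the middle vertex $t$ is the collider of a v-structure of $M$, it lies in $Z$ and is open. Otherwise $t\notin Z$, and $t$ is a non-collider on the new path. Indeed, arrows $u\to t\leftarrow v$ in $G$ would either marry $u,v$ or form a v-structure of $M$. This proves the claim.

By Theorem 2.2, some positive law generated by $G$ makes $u,v$ dependent given $Z\setminus\{C\}$ in some slice $x_C=c$. Fix a rare value, and copy the tables of that slice into $w$, the tables $K^*$, and the tables $K$ of the non-children of $C$. Then $Q_\theta$ has the required dependence.

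*Triples $(u,C\mid Z)$.* For each $t\ne C$, fix a nonzero function $s_t$ of $x_t$ with $|s_t|\le1$ and zero mean under the uniform law. To *tilt* $t$ is to give it a table proportional to $1+s_t/2$. To let $t$ *copy* $u$ is to give it a table proportional to $1+s_us_t/2$. Unless stated otherwise, tables are uniform and $w$ is constant.

- If $C\to u$, tilt $u$ in the rare region.
- If $C\to t\leftarrow u$ with $t\in Z$, let $t$ copy $u$ in the rare region.
- If $C\to t\to u$ with $t\notin Z$ and $u$ not adjacent to $C$, then $t\to u$ is a bulk edge. Let $u$ copy $t$, and tilt $t$ in the rare region.

In each case $\mathbb E[s_u\mid x_Z,x_C]$ vanishes in the bulk but not throughout the rare region.

In the remaining cases, either $u\in A$, or $u$ is not adjacent to $C$ and is adjacent in $M$ to some $t\in A\setminus Z$. Let $K_C$ be uniform. Let all other tables ignore $C$ and the rare edges, and choose them so that the law $R$ of $V\setminus\{C\}$ is faithful to $B-C$. The bulk slices of $Q_\theta$ are proportional to $R$, and the rare slices to $wR$. If $u\perp\!\!\!\perp C\mid Z$ held for every $w$, then $u$ would be independent of $A$ given $Z$ under $R$.

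This is false if $u\in A$. It is also false if $u$ and $t$ are joined in $G$, because that edge is a bulk edge. Otherwise $u\to y\leftarrow t$ for some $y\in\mathrm{An}(C)\setminus\{C\}$. Take a directed path from $y$ to $A$, which consists of bulk edges. If it meets $Z$, then $u\to y\leftarrow t$ is open. If it avoids $Z$, it extends to an open path from $u$ to $A\setminus Z$. Both outcomes contradict the independence.

**(c)** Each expression inside the maximum defining $\Delta_{P_{\theta,\varepsilon}}$ is a polynomial in $\varepsilon$ and $\theta$. Let $v$ copy $u$ in the rare region, with all other tables uniform and $\omega=1$. The law of $(u,v,Z)$ is then the uniform law times $1+\varepsilon s_us_v/2$. So some expression has a coefficient of $\varepsilon$ that is a nonzero polynomial in $\theta$. Part (c) holds outside its zero set. ∎

### A.3. Proof of Theorem 3.4

If both patterns agree, Theorem 2.1 and Lemma A.1 give $\mathcal G\approx\mathcal G'$.

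Conversely, by Proposition 3.3 we can choose matched parameters that are both generic. By Lemma 3.5(a) and (b), a pair is nonadjacent in $M$ exactly when it satisfies an anchored independence under $Q_\theta$. A common neighbour then forms a v-structure exactly when it is missing from the conditioning set. So $Q_\theta$ determines the pattern of $M$. In the same way, $P_0$ determines the pattern of $B$. ∎

## B. Details about Peeling

On a vertex set without $C$, a gated DAG means an ordinary DAG, and equivalence means Markov equivalence. Two facts follow directly from the definitions:

- Pointing all edges at a terminal vertex into that vertex preserves the pattern.
- If $v$ is removable from $W$ and $v\in W'\subseteq W$, then $v$ is removable from $W'$.

**Lemma B.1.** *If $v$ is removable from $V$, then $v$ is a sink of some $\mathcal G'\approx\mathcal G$.*

*Proof.* Obtain $B'$ by pointing all bulk edges at $v$ into $v$. By condition 1, it has the pattern of $B$. This settles the case $C\notin V$. Otherwise, by Theorem 3.4, it remains to build a gated DAG $(B',G')$ in which $v$ is a sink and $M(G')$ has the pattern of $M$.

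*Case $v\ne C$.* Delete $v$ from $G$, and insert it again as a sink whose parents are its neighbours in $M$. By condition 3, $v$ receives a rare edge only if it is now a child of $C$. The other rare edges still point into $C$ or a child of $C$. So $(B',G')$ is a gated DAG.

We show that $M(G')$ is $M$ with all edges at $v$ pointed into $v$. Condition 2 then completes this case. If $v\notin\mathrm{An}(C)$, the claim holds because the ancestors of $C$ and the married pairs are unchanged.

Suppose that $v\in\mathrm{An}(C)$. Let $u$ be a parent of $v$, and let $y\in\mathrm{An}(C)$ be a child of $v$.

- If $y\ne C$, both edges of $u\to v\to y$ are bulk edges, so condition 1 makes $u,y$ adjacent in $B$.
- If $y=C$, condition 2 makes $u,C$ adjacent in $M$, and hence in $G$.

Acyclicity gives $u\to y$ in both cases. Every directed path to $C$ can therefore bypass $v$, so the new ancestor set is $\mathrm{An}(C)\setminus\{v\}$. Any pair married through $v$ is also married through $y$. This proves the claim.

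*Case $v=C$.* Let $T=\mathrm{ch}(C)$ and $D=A\cup T$. No v-structure of $M$ has its collider at $C$, so condition 2 makes $D$ a clique of $M$. Condition 2 also puts every parent $u\neq C$ of a vertex $t\in T$ in $D$, since otherwise $C\to t\leftarrow u$ would be a v-structure of $M$.

Delete $C$ and all rare edges, and insert $C$ again as a sink with parent set $D$. This gives a gated DAG in which the ancestors of $C$ are $\mathrm{An}(C)\cup T$. Every deleted edge not touching $C$ lies inside $D$ and returns as a marriage. Old marriages persist, and new ones lie inside the clique $D$. So the skeleton of the selection graph is unchanged.

No v-structure of $M$ has its collider in $T$, because the parents of such a vertex lie in the clique $D\cup\{C\}$. The arrows into vertices outside $\mathrm{An}(C)\cup T$ are unchanged. So the v-structures agree as well. ∎

**Lemma B.2.** *An ordering of $V$ is a topological order of some gated DAG equivalent to $\mathcal G$ if and only if each vertex is removable from the set consisting of itself and its predecessors. Every sequence of removals can be continued until no vertex remains.*

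*Proof.* Let $W$ be an initial segment of a topological order of an equivalent gated DAG. Its restriction to $W$ has bulk pattern $B[W]$. If $C\in W$, then $W$ contains all ancestors of $C$, so the restriction has selection pattern $M[W]$.

The last vertex $v$ of $W$ is a sink of the restriction, which gives condition 1. If $v=C$, it has no outgoing arrow in $W$ and its neighbours in $W$ are pairwise married. This gives condition 2. If $C\in W$ and $v\ne C$, the edges of $M[W]$ at $v$ are its incoming arrows, and all are bulk edges unless $v$ is a child of $C$. This gives conditions 2 and 3.

For the converse, use induction on $|V|$. By Lemma B.1, the last vertex $v$ is a sink of some $\mathcal G'\approx\mathcal G$. The patterns of $\mathcal G'-v$ are the restricted ones. By induction, $\mathcal G'-v$ is equivalent to a gated DAG that follows the given order. Attach $v$ to the latter with the same incoming bulk and rare edges. This multiplies the same set of functions on $V\setminus\{v\}$ by the same free factor for $v$, so the result is equivalent to $\mathcal G'$.

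For the last assertion, Lemma B.1 shows that after each removal the restricted patterns still belong to a gated DAG. Any sink of that graph is removable. ∎

### B.1. Proof of Theorem 3.7

We claim that, for $v\notin F$ and any run of the deletion process,

$$v\notin\mathrm{Core}(F)\iff v\text{ follows all of }F\text{ in a topological order of some }\mathcal G'\approx\mathcal G.\tag{3}$$

If the run deletes $v$, continue it with deletions from $F$ now allowed, and reverse the full sequence. Lemma B.2 gives the required order.

Conversely, take such an order and suppose that $v$ survives the run. Let $y$ be the last survivor in the order. Then $y\notin F$. It is removable from the set consisting of itself and its predecessors, and hence from the set of survivors. This contradicts the end of the run. So (3) holds, and $\mathrm{Core}(F)$ is well defined.

Part (a) holds because the skeletons of $B$ and $M$ are invariant, the skeleton of $G'$ lies between them, and $C$ is never married.

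For (b), fix an equivalent graph and a topological order. If both vertices of a candidate precede $C$, no rare edge can join them. If one follows $C$, they are not married, so their adjacency in $M$ comes from an edge. Thus the candidate is a non-edge exactly when $C$ follows both vertices. Now apply (3).

Part (c) is (3) with $F=\{v\}$. ∎

### B.2. Proof of Corollary 3.8

**(a)** Let $u-t-v$ be a path of the common skeleton with $u,v$ nonadjacent. If both edges are bulk edges, the pattern of $B$ decides whether it is a v-structure. If $u,v$ are nonadjacent in $M$, the pattern of $M$ decides.

Otherwise $u,v$ are married and one of the two edges is rare. Both $u$ and $v$ lie in $\mathrm{An}(C)\setminus\{C\}$, and $t$ does not, because that set spans no rare edge. Hence $u\to t\leftarrow v$. The same reasoning applies to $G'$, so the two DAGs have the same pattern.

**(b)** In some equivalent graph, the pair is a rare edge $u\to v$ with $C\to v$. If $u$ were not adjacent to $C$, then $u\to v\leftarrow C$ would be a v-structure of $M$. The edge would then be present in every equivalent graph.

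**(c)** An ambiguous pair cannot be an edge of $G$, so it is married. By (b), $u\to C\leftarrow v$, and both edges are bulk edges. This v-structure of $B$ puts $u,v$ before $C$ in every equivalent graph, so the pair is never an edge. This is a contradiction. ∎

## C. Details about the Sample Complexity

### C.1. Proof of Proposition 3.9

The conditional law of a bulk observation is at least $(1-\varepsilon\omega)P_0$ pointwise. It is therefore within $\rho$ of $P_0$ in total variation.

By Chernoff's bound, both regions contain at least $n\rho/2$ observations with probability at least $1-\delta/2$. Condition on the two counts. Each region has at most $(pq)^{d+3}$ marginal cells involving at most $d+3$ variables. By Hoeffding's inequality and a union bound, all their frequencies have sampling error below $\gamma/16$ with probability at least $1-\delta/2$.

The relevant cells of $\hat P_0$ and $\hat Q$ then differ from those of $P_0$ and $\bar Q$ by less than $\gamma/8$. So every $\Delta$ has error below $\gamma/2$. The independences of Lemma 3.5(a) are accepted, and no excluded triple is accepted. Both patterns are thus correct, and Theorem 3.7 applies. ∎

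### C.2. Proof of Theorem 3.10

**Upper bounds.** Let the true parameter be generic, and let $n\varepsilon\to\infty$. The errors in Stages 1–2 are $O_P((n\varepsilon)^{-1/2}+\varepsilon)$. They are $o_P(\tau)$, while $\tau\to0$ in probability. Both patterns, and hence the equivalence class, are recovered with probability tending to one. This proves sufficiency in (a). With Corollary 3.8(a), it also proves sufficiency in the first case of (b).

Now let $n\varepsilon^2\to\infty$, so that $n^{-1/2}\ll\tau'\ll\varepsilon$ in probability. If an ambiguous pair is a non-edge, it is married. The parents of its later vertex then separate it and do not include $C$, so the corresponding $\Delta_{\hat P}$ is $O_P(n^{-1/2})$. If the pair is an edge, Lemma 3.5(c) shows that all statistics in Stage 4 exceed $\tau'$ with probability tending to one. The skeleton is therefore recovered, and the proof of Corollary 3.8(a) gives the v-structures.

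**Lower bounds.** Suppose that $n\varepsilon^2$ is bounded along a subsequence and that some $\mathcal G'\approx\mathcal G$ lacks the property. Given any proposed tests, Proposition 3.3 supplies matched parameters outside both exceptional null sets. For any event $E$, the Cauchy–Schwarz inequality gives

$$R^n(E)^2\le\big(1+\chi^2(R\|P)\big)^n\,P^n(E).\tag{4}$$

For the matched laws, the factor is bounded along the subsequence. So an event cannot have probability tending to $1$ under one law and to $0$ under the other. This proves necessity in (a) and in the second case of (b).

Finally, suppose that $n\varepsilon$ is bounded along a subsequence. The gated DAG $(B,B)$ has a different skeleton from $G$. By Fubini's theorem, there are non-exceptional parameters of the two models with the same tables $K_v$. By (1), their laws share mass $1-O(\varepsilon)$. The two sample laws then share mass at least $(1-O(\varepsilon))^n$, which stays bounded away from zero. The two error probabilities cannot both vanish. ∎

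### C.3. Proof of Theorem 3.11

Inner products are taken in $L^2(P_0)$. The $v$-th summand of (2) is the orthogonal projection onto the functions of $(x_v,x_{\mathrm{pa}_B(v)})$ that have conditional mean zero given the parents. By the Markov property, these spaces are mutually orthogonal. Their sum is the tangent space, at $P_0$, of the laws Markov to $B$. So $\Pi$ is an orthogonal projection and is the same for $B$ and $B'$.

Put $g=(I-\Pi)(\omega-\omega')$. Both $\mathbb E_0\omega$ and $\mathbb E_0\omega'$ equal the mass of $P_1$, so $\mathbb E_0g=0$.

**Bound on the power.** Write $\Pi(\omega-\omega')=\sum_vh_v$ as in (2). Obtain $\theta_\varepsilon$ from $\theta$ by replacing each $K_v$ with $K_v(1+\varepsilon h_v)$. By (1),

$$\ell:=\frac{P_{\theta',\varepsilon}}{P_{\theta_\varepsilon,\varepsilon}}=\begin{cases}1+\varepsilon g+O(\varepsilon^2)&\text{in the bulk},\\ 1+O(\varepsilon)&\text{in the rare region}.\end{cases}\tag{5}$$

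Under $P_{\theta_\varepsilon,\varepsilon}$, the variable $\ell-1$ has mean zero, size $O(\varepsilon)$, and variance $\varepsilon^2\kappa^2+O(\varepsilon^3)$. A second-order expansion of the logarithm and the central limit theorem show that the log-likelihood ratio of the sample tends to $\mathcal N(-\lambda\kappa^2/2,\lambda\kappa^2)$. By Le Cam's third lemma, its limit under the alternative is $\mathcal N(\lambda\kappa^2/2,\lambda\kappa^2)$. The Neyman–Pearson lemma gives the stated bound.

**A test attaining it.** Let $\tilde P_0=\prod_v\hat P_0(x_v\mid x_{\mathrm{pa}_B(v)})$, and define $\tilde\Pi$ by (2) under $\tilde P_0$. Let $\hat r$ be the empirical frequency of the rare region given the parents of $C$ in $G$, and define $\hat r'$ likewise for $G'$. Let $\hat g$ be $(I-\tilde\Pi)(\hat r-\hat r')$, scaled to unit norm in $L^2(\tilde P_0)$. Reject when

$$S_n=\sqrt n\sum_{x:\,x_C\in\mathcal C_0}\hat g(x)\big[\hat P_0(x)-\tilde P_0(x)+\hat r(x)\tilde P_0(x)\big]>\Phi^{-1}(1-\alpha).$$

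Do not reject if some quantity is undefined.

We have $\omega=P_1(x_A)/P_0(x_A)$, and likewise for $\omega'$. Since $n\varepsilon\to\infty$, under either hypothesis $\hat r/\varepsilon\to\omega$, $\hat r'/\varepsilon\to\omega'$ and $\hat g\to g/\kappa$ in probability.

Take any null sequence $\theta_\varepsilon\to\theta$, and let $P_0^\varepsilon$ be the product of its bulk tables. By (1) and the multinomial central limit theorem, $\hat P_0=P_0^\varepsilon(1+f)$ with

$$f=-\varepsilon(\omega-\mathbb E_0\omega)+n^{-1/2}\xi_n+o_P(n^{-1/2}).$$

Here $\xi_n$ is tight and $\langle g,\xi_n\rangle$ tends to $\mathcal N(0,\kappa^2)$. Differentiating the product that defines $\tilde P_0$ gives $\tilde P_0=P_0^\varepsilon(1+\Pi f)+o_P(n^{-1/2})$. Since $g$ is orthogonal to the constants and to the range of $\Pi$,

$$S_n=\frac{\sqrt n}{\kappa}\big\langle g,(I-\Pi)f+\varepsilon\omega\big\rangle+o_P(1)=\frac{\langle g,\xi_n\rangle}{\kappa}+o_P(1).$$

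So the level tends to $\alpha$. Under $P_{\theta',\varepsilon}$, the same expansion holds with $\omega'$ in place of $\omega$ inside $f$. This adds $\sqrt\lambda\,\langle g,\omega-\omega'\rangle/\kappa=\kappa\sqrt\lambda$ to the limit.

**Positivity of $\kappa$.** By symmetry, assume that $u,v$ are adjacent in $G'$ but not in $G$. They form a rare edge of $G'$ that does not touch $C$. In $G$ they are married, so some $Z\not\ni C$ separates them. If $\kappa=0$, then (5) shows that $P_{\theta',\varepsilon}$ and $P_{\theta_\varepsilon,\varepsilon}$ differ by $O(\varepsilon^2)$ in every cell. Hence $\Delta_{P_{\theta',\varepsilon}}(u,v\mid Z)=O(\varepsilon^2)$, contradicting Lemma 3.5(c). ∎

### C.4. Proof of Theorem 4.1

**Sufficiency.** Let $m=\min(N,n-N)$. Reject $\mathcal H_0$ if $m>0$ and, for every $Z$,

$$\Delta_{\hat Q}(u,v\mid Z)>b/\sqrt m\ \text{ if the triple is anchored},\qquad \Delta_{\hat P}(u,v\mid Z)>b/\sqrt n\ \text{ otherwise}.$$

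Under $\mathcal H_0$, some triple is independent. If it is anchored, it stays independent when the two regions receive equal weight. Apply Hoeffding's inequality, conditionally on $N$ in the anchored case. It gives a constant $b$, depending only on $\alpha$ and the state spaces, for which that triple exceeds its threshold with probability at most $\alpha$. So the test has level $\alpha$.

Under $P_{\theta,\varepsilon}$ with $n\varepsilon\to\infty$, every anchored statistic has a positive limit by Lemma 3.5(b). Unanchored triples occur only when $C\notin\{u,v\}$. If $a=1$, each of them is d-connected in $B$, so its statistic also has a positive limit. If $a=2$, Lemma 3.5(c) and $n\varepsilon^2\to\infty$ put it above its threshold with probability tending to one. In both cases the power tends to $1$.

**Necessity.** Write $P=P_{\theta,\varepsilon}$. By (4), applied to the acceptance region, it suffices to find $R\in\mathcal H_0$ with $\chi^2(R\|P)=O(\varepsilon^a)$.

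For $a=1$, take $R=P_0$. It lies in $\mathcal H_0$ because $u,v$ are nonadjacent in $B$, and $R/P\le1+O(\varepsilon)$.

For $a=2$, let $Z\not\ni C$ separate $u,v$ in $B$, and set

$$R(x)=P(x)\,\frac{P(x_u\mid x_Z)\,P(x_v\mid x_Z)}{P(x_u,x_v\mid x_Z)}.$$

This is a probability law under which $u\perp\!\!\!\perp v\mid Z$. The marginal of $P$ on $\{u,v\}\cup Z$ is within $O(\varepsilon)$ of the marginal of $P_0$, which is positive and satisfies the same independence. Hence $R/P=1+O(\varepsilon)$ uniformly, and $\chi^2(R\|P)=O(\varepsilon^2)$. ∎
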